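\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Gradient Complexity of Computing the Petz--R\'enyi Capacity of Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
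We determine how many finite-precision gradient evaluations are needed to find an input distribution within $\eps$ of the order-$\alpha$ Petz--R\'enyi capacity of a classical-quantum channel, $\alpha\in(0,1)$. Up to logarithmic factors, the answer is $\min\{\alpha^{-1}\eps^{-1},\alpha^{-3/2}\eps^{-1/2}\}$. The second term is attained by an accelerated method whose mirror map is built from the channel. It improves the known $O(1/T)$ rate to $\tilde O(1/T^2)$ for every order and every channel, with no dependence on the output dimension, the spectra, or the size of the capacity. The matching lower bound holds for randomized algorithms on classical channels. It shows that acceleration begins at accuracy $\eps\approx\alpha$.
\end{abstract}

\section{Introduction}
Channel capacity is defined by an optimization over input distributions. For a channel with $n$ inputs, $T$ steps of the Blahut--Arimoto algorithm solve it with error $O(\log n/T)$ \cite{Blahut,Arimoto72}. Arimoto later obtained the rate $O(\log n/(\alpha T))$ for the classical R\'enyi capacity of order $\alpha$ \cite{Arimoto76}.

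This paper concerns the quantum version of the latter quantity, which governs the error exponents of classical-quantum (c-q) channels \cite{Dalai,Renes,LiYang}. Let $W$ assign a $d\times d$ density matrix $W_x$ to each letter of an alphabet $\cX$ of size $n\ge2$, and let $\Delta$ be the probability simplex on $\cX$. For $\alpha\in(0,1)$, the Petz--R\'enyi information and capacity are \cite{CGH}
\begin{align}
I_\alpha(p)&\triangleq\frac{\alpha}{\alpha-1}\log S(p),\qquad C_\alpha\triangleq\max_{p\in\Delta}I_\alpha(p),\\
S(p)&\triangleq\Tr\Big[\Big(\sum\nolimits_xp_xW_x^\alpha\Big)^{1/\alpha}\Big].
\end{align}

Lai and Cheng \cite{LC} applied entropic mirror descent to $S$ and gave an $O(1/T)$ rate. For $\alpha>1/2$ their constant depends on a truncation of the simplex and on a smallest eigenvalue. Passing from $S$ to $C_\alpha$ costs a further factor $e^{(1/\alpha-1)C_\alpha}$, which can equal $n^{1/\alpha-1}$. Chu, Tseng and Li \cite{CTL} obtained $O(T^{1-3/(2\alpha)})$ for $\alpha\ge1/2$, with the same factor, and $\log n/T$ for a two-level method when $\alpha>1/2$. The best bound we know that covers all orders without this factor is $(2-\alpha)\log n/(\alpha T)$, due to Chu and Li \cite[Cor.~15]{CL}. The entropy-relative smoothness used in \cite{LC} cannot by itself give a rate better than $1/T$ \cite{AO}.

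\noindent\textbf{Contributions.}
We show that the number of gradients of $S$ needed to find $p$ with $C_\alpha-I_\alpha(p)\le\eps$ is
\begin{equation}\label{eq:main}
\min\Big\{\frac1{\alpha\eps},\ \frac1{\alpha^{3/2}\sqrt\eps}\Big\}
\end{equation}
in the worst case, up to a fixed power of $\log(n/(\alpha\eps))$. Here gradients are known to a small relative error, and $n$ is large. The upper bound (Theorem~\ref{thm:upper}) is deterministic and holds for all channels, commuting or not, and all $\alpha\in(0,1)$. Its second branch has error $\tilde O(\alpha^{-3}T^{-2})$ after $T$ gradients. The lower bound (Theorem~\ref{thm:lower}) shows that both exponents are optimal. It also shows that for $\eps\ge\alpha$ no method in this model beats the rate of \cite{Arimoto76,CL} by more than a logarithm. In particular the count $(\alpha\eps)^{-1/2}$, which the usual square-root speedup would suggest, is unattainable.

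Our problem is an instance of Schatten-norm packing, for which Jambulapati, Li and Tian \cite{JLT} give an $\tilde O(1/(\alpha\eps))$ method. For classical channels and $\alpha=1/2$ it is least squares with nonnegative data, where a randomized coordinate method is known to accelerate independently of the data \cite{DLPS}. The oracle complexity of packing and covering linear programs is studied in \cite{DK}.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:hess} contains the matrix inequalities. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\smallskip
\noindent\textbf{Note.}
Several ingredients are borrowed. The outer loop is accelerated dual averaging \cite{Nes05,Tseng}, under a condition akin to triangle scaling \cite{HRX}. Exponents near $1$ are a classical substitute for entropy \cite{BMN}, and data-weighted entropies appear in area convexity \cite{Sherman,BSW}. The inner loop is a variant of the multiplicative method of \cite{Arimoto76,CL}, and \eqref{eq:env} is a Bregman--Moreau envelope \cite{BDL}. The lower bound draws on Nesterov's chain \cite{NesBook}, random hiding \cite{WS}, and layered random partitions \cite{BS}.

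\section{Setup and Convexity}\label{sec:setup}
Fix $\alpha\in(0,1)$ and $\eps\in(0,1/2]$, and put
\[
\beta\triangleq\frac1\alpha,\quad \tau\triangleq\min\{\alpha,\tfrac12\},\quad
\delta\triangleq\frac{\delta_0\alpha\eps}{n^2},\quad L\triangleq\log\frac1\delta,
\]
where $\delta_0\le10^{-5}$ is a universal constant. Operations and inequalities on vectors are entrywise, $u+\delta$ means $u+\delta\one$, and $|u|\triangleq\sum_xu_x$ for $u\ge0$. We write $\KL(u\|v)=\ip{u}{\log(u/v)}-|u|+|v|$, $\|\cdot\|_\beta$ for the Schatten norm, and $D_f(u',u)=f(u')-f(u)-\ip{\nabla f(u)}{u'-u}$. All constants in $O(\cdot)$ are universal. By restricting the output space we may assume $\sum_xW_x\succ0$.

\begin{definition}[Gradient oracle]
Given $p\in\Delta$, an \emph{$\eta$-oracle} returns a vector between $e^{-\eta}\nabla S(p)$ and $e^{\eta}\nabla S(p)$. The errors are arbitrary and may depend on the history.
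\end{definition}

Once the $W_x^\alpha$ are known, a gradient costs $O(nd^2)$ operations and one eigendecomposition. By homogeneity the oracle serves all of $\R^n_+$. Since $\ip{p}{\nabla S(p)}=\beta S(p)$, it also gives $I_\alpha(p)$ within $\eta/(\beta-1)$.

\subsection{Reformulation on the orthant}
Recall that $0\le C_\alpha\le\log n$. The following assumption is removed at the end of the proof of Theorem~\ref{thm:upper}.

\begin{assumption}[Scale]\label{as:scale}
We know a number $c\in[C_\alpha,C_\alpha+2]$.
\end{assumption}

Let $A_x\triangleq e^{(1-\alpha)c}W_x^\alpha$ and $M(u)\triangleq\sum_xu_xA_x$. On $\R^n_+$ define
\begin{equation}
\Phi(u)\triangleq\alpha\Tr[M(u)^\beta],\qquad f(u)\triangleq\frac{\Phi(u)-|u|}{1-\alpha}.
\end{equation}
Both are convex \cite[Thm.~2.10]{Carlen}. Put $g\triangleq\nabla\Phi$ and $G\triangleq\nabla^2\Phi$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
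0\le g_x(u)=\Tr[M(u)^{\beta-1}A_x]\le(e^2n)^{1-\alpha}\|M(u)\|_\beta^{\beta-1}.
\end{equation}
One query gives a lower and an upper estimate of $g(u)$, each within a factor $e^{2\eta}$. We denote the lower one by $\underline g(u)$.

\begin{lemma}[Capacity via $f$]\label{lem:f}
The function $f$ has a minimizer $u^\star$ with $|u^\star|=\|M(u^\star)\|_\beta^\beta=-f^\star\in[e^{-2},1]$, where $f^\star=f(u^\star)$. Let $u^+\triangleq u^\star+2\delta$.
\begin{enumerate}
\item[(a)] If $f(u)\le f^\star+\eps/10$, then $I_\alpha(u/|u|)\ge C_\alpha-\eps$.
\item[(b)] $\Phi(u)\ge\alpha|u|^\beta$ and $f(u)\ge|u|(\log|u|-1)$.
\item[(c)] $\Phi(u^+)\le3$, and each of $f(u^+)-f^\star$, $f(u^\star+\delta)-f^\star$ and $f(\delta\one)$ is at most $\eps/1000$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p\in\Delta$ we have $\Phi(tp)=\alpha t^\beta e^{(\beta-1)(c-I_\alpha(p))}$. Hence $f(tp)$ is minimized at $t=e^{I_\alpha(p)-c}$, with value $-t$. This gives the first claim. In (a) it gives $e^{I_\alpha(u/|u|)-C_\alpha}\ge1-e^2\eps/10\ge e^{-\eps}$. Part (b) follows from $c\ge I_\alpha(p)$ and $t^{\beta-1}-1\ge(\beta-1)\log t$.

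For $0\le u\le u^+$ we have $\|M(u)\|_\beta\le1+2e^2n^2\delta\le1+\alpha$. So $\Phi(u)\le e$, and \eqref{eq:holder} gives $g_x(u)\le(e^3n)^{1-\alpha}\le1+(1-\alpha)e^3n$. Thus $\partial_xf(u)\le21n$, and the three quantities in (c) are at most $42n^2\delta$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

\subsection{A channel-dependent mirror map}
Let $q\triangleq1+1/L$. Our mirror maps have the form
\begin{equation}\label{eq:psi}
\psi(z)\triangleq\Psi(z^q+\delta),\qquad z\in\R^n_+,
\end{equation}
where $\Psi$ is convex and increasing, so that $\psi$ is too. The basic choice of $\Psi$ is
\[
\Psi_0(k)\triangleq\Phi(k)+|k|+\tfrac12|k|^2 .
\]
The curvature of $\psi$ in coordinate $x$ is at least that of the entropy times roughly $\partial_x\Psi/L$ (Lemma~\ref{lem:mirror}). Letters that feed a heavily loaded part of the output space therefore move cautiously.

\subsection{A multiplicative subroutine}
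Every subproblem below asks to minimize
\begin{equation}\label{eq:U}
U(k)=\Theta(k)-\sum\nolimits_xb_x\frac{k_x^s-1}{s}
\end{equation}
over $k\ge0$, with $\Theta$ increasing, $b\ge0$ and $s\in[0,1)$. For $s=0$ the fraction means $\log k_x$. Coordinates with $b_x=0$ are fixed at their optimal value $0$ and dropped. Starting from $k^0=\delta\one$, we iterate
\begin{equation}\label{eq:inner}
k^{j+1}=k^j\cdot\big(b\,(k^j)^{s-1}/\hat P^j\big)^{\tau},
\end{equation}
where $\hat P^j$ is an upper estimate of $\nabla\Theta(k^j)$ formed from the oracle. We stop after $\lceil KL/(\tau(1-s))\rceil$ steps. Here $K$, like $K_1$ and $K_2$ below, is a large universal constant.

\begin{algorithm}[t]
\caption{Accelerated minimization of $F$ on $\R^n_+$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $F$, $\Psi$, a weight $\Lambda\ge1$, a horizon $T$.
\State \textbf{Initialize:} $w^0=z^0=0$ and $s=1/q$.
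\For{$t=1,\dots,T$}
\State $\lambda_t=2/(t+1)$, \ $y^t=(1-\lambda_t)w^{t-1}+\lambda_tz^{t-1}$.
\State Compute a slope $\gamma^t$ for $F$ at $y^t$ (Section~\ref{sec:two}).
\State $b=\frac{s}{2\Lambda}\max\{0,-\sum_{i\le t}i\gamma^i\}$.
\State Run \eqref{eq:inner} with $\Theta=\Psi(\cdot+\delta)$ to get $k$; set $z^t=k^s$.
\State $w^t=(1-\lambda_t)w^{t-1}+\lambda_tz^t$.
\EndFor
\State \textbf{Output:} $w^T$.
\end{algorithmic}
\end{algorithm}

Under the substitution $k=z^q$, lines 6--7 of Algorithm~\ref{alg} approximately solve
\begin{equation}\label{eq:mirrorstep}
\min_{z\ge0}\ 2\Lambda\psi(z)+\sum\nolimits_{i\le t}i\ip{\gamma^i}{z}.
\end{equation}

\subsection{The two ranges of $\alpha$}\label{sec:two}
\emph{Orders $\alpha\le1/2$.} Here the obstacle is a letter with large $g_x$. We remove it by passing to the envelope
\begin{equation}\label{eq:env}
\tilde f(u)\triangleq\min_{k>0}\big\{(1-\alpha)f(k)+2\KL(u\|k)\big\},\quad u>0.
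\end{equation}
Up to a constant this is \eqref{eq:U} with $\Theta=\Phi+|\cdot|$, $b=2u$ and $s=0$. Let $\hat k(u)$ be the output of \eqref{eq:inner} on it. We run Algorithm~\ref{alg} once, with
\begin{gather*}
F(z)=\tilde f(z+\delta),\qquad \gamma^t=2\log\frac{1+\underline g(\hat k(y^t+\delta))}{2},\\
\Psi=\Psi_0,\qquad\Lambda=120\beta L,\qquad T=\lceil K_2\sqrt{\beta L/\eps}\,\rceil,
\end{gather*}
and return $\hat k(w^T+\delta)$, normalized to lie in $\Delta$.

\emph{Orders $\alpha>1/2$.} Here the obstacle is a small eigenvalue of $M(u)$, and we keep half of a reference point $v$ in every iterate. Start with $v=\delta\one$ and let $\eps_j=2(3/4)^j$. For $j=0,1,\dots$, as long as $\eps_j>\eps/10$, run Algorithm~\ref{alg} with
\begin{gather}
F(z)=f(\tfrac v2+\delta+z),\qquad\gamma^t=\frac{\underline g(\frac v2+\delta+y^t)-1}{1-\alpha},\notag\\
\Psi(k)=\Psi_0(k)+\ip{g(v)}{k}+T^2D_f(v+k/T,v),\label{eq:Psiv}\\
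\Lambda=K_1L^2,\qquad T=\lceil K_2(L^3+L/\sqrt{\eps_j})\rceil,\notag
\end{gather}
and replace $v$ by $v/2+\delta+w^T$. Return $v/|v|$.

\section{Analysis: Hessian Bounds}\label{sec:hess}
Let $u>0$, write $M=M(u)=\sum_ia_iP_i$ for the spectral decomposition, and let $H=M(h)$. The Daleckii--Krein formula \cite[Thm.~3.25]{HP} reads
\begin{equation}\label{eq:DK}
G(u)[h,h]=\sum_{i,j}\frac{a_i^{\beta-1}-a_j^{\beta-1}}{a_i-a_j}\Tr[P_iHP_jH],
\end{equation}
with the derivative in place of the quotient when $i=j$. For any $v>0$, the matrix $\sum_x\left(\begin{smallmatrix}v_x&h_x\\h_x&h_x^2/v_x\end{smallmatrix}\right)\otimes A_x$ is positive semidefinite. Its Schur complement gives
\begin{equation}\label{eq:schur}
HM(v)^{-1}H\preceq M(h^2/v).
\end{equation}

Part (a) of the next lemma is a form of \cite[Lem.~14]{CL}. Part (b) bounds the curvature at $u$ in the entropy geometry of an unrelated point $v$, which is what acceleration needs.

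\begin{lemma}[One- and Two-Point Bounds]\label{lem:two}
Let $u,v>0$.
\begin{enumerate}
\item[(a)] $G(u)[h,h]\le(\beta-1)\sum_xg_x(u)h_x^2/u_x$.
\item[(b)] If $\beta\ge2$, then
\[
G(u)[h,h]\le2(\beta-1)\sum\nolimits_x\big(g_x(u)+g_x(v)\big)h_x^2/v_x .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $t>0$ we have $\sinh((\beta-1)t)\le(\beta-1)t\cosh(\beta t)$ and $t\le\sinh t$. Taking $a_i/a_j=e^{\pm2t}$, the quotient in \eqref{eq:DK} is at most $\frac{\beta-1}2(a_i^{\beta-1}/a_j+a_j^{\beta-1}/a_i)$. Hence $G(u)[h,h]\le(\beta-1)\Tr[M^{\beta-1}HM^{-1}H]$, and \eqref{eq:schur} applies.

(b) The quotient is at most $(\beta-1)(a_i^{\beta-2}+a_j^{\beta-2})$, so $G(u)[h,h]\le2(\beta-1)\Tr[M^{\beta-2}H^2]$. Let $N=M(v)=\sum_j\nu_jP'_j$. Considering $a_i\ge\nu_j$ and $a_i<\nu_j$ separately gives $a_i^{\beta-2}\le a_i^{\beta-1}/\nu_j+\nu_j^{\beta-2}$. Summing against the weights $\Tr[P_iHP'_jH]\ge0$ yields
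\[
\Tr[M^{\beta-2}H^2]\le\Tr[M^{\beta-1}HN^{-1}H]+\Tr[N^{\beta-2}H^2].
\]
The last term is at most $\Tr[N^{\beta-1}HN^{-1}H]$, because $\nu_i^{\beta-2}+\nu_j^{\beta-2}\le\nu_i^{\beta-1}/\nu_j+\nu_j^{\beta-1}/\nu_i$. Now apply \eqref{eq:schur} to both terms.
\end{proof}

\begin{lemma}[Monotone Range]\label{lem:mono}
Let $1<\beta<2$ and $u,u',v>0$. Each $g_x$ is nondecreasing and concave, and the following hold.
\begin{enumerate}
\item[(a)] If $u\ge\rho u'$ with $0<\rho\le1$, then $G(u)\preceq G(u')/\rho$.
\item[(b)] $G(v+u)[h,h]\le\sum_x\big(g_x(v+u)-g_x(v)\big)h_x^2/u_x$.
\item[(c)] If $u,u'\ge\delta\one$, $\bar u=(u+u')/2$ and $h=u'-u$, then
\begin{align*}
D_f(u',u)&\le\big(1+\log(|\bar u|/\delta)\big)\nabla^2f(\bar u)[h,h],\\
\nabla^2f(\bar u)[h,h]&\le8\big(f(u)+f(u')-2f(\bar u)\big).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds because $t^{\beta-1}$ is operator monotone and operator concave \cite{HP}.

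(a) For some $c_\beta>0$ we have $t^{\beta-1}=c_\beta\int_0^\infty r^{\beta-1}(\frac1r-\frac1{t+r})\,dr$. Hence $G(u)[h,h]=c_\beta\int_0^\infty r^{\beta-1}\Tr[R_rHR_rH]\,dr$ with $R_r=(M(u)+r)^{-1}$. The trace is nondecreasing in $R_r\succeq0$. So $G(u)\preceq G(\rho u')=\rho^{\beta-2}G(u')\preceq G(u')/\rho$.

(b) The entries of $G=G(v+u)$ are nonnegative. The inequality $2h_xh_{x'}\le h_x^2u_{x'}/u_x+h_{x'}^2u_x/u_{x'}$ then gives $G[h,h]\le\sum_x(Gu)_xh_x^2/u_x$. By concavity, $(Gu)_x\le g_x(v+u)-g_x(v)$.

(c) For $r\in[0,1]$ let $u_r=u+rh$ and $r_*=\min\{r,1-r\}$. Then $\max\{2r_*,\delta/|\bar u|\}\,\bar u\le u_r\le2\bar u$. Use (a) in the identities
\begin{align*}
D_f(u',u)&=\textstyle\int_0^1(1-r)\nabla^2f(u_r)[h,h]\,dr,\\
f(u)+f(u')-2f(\bar u)&=\textstyle\int_0^1r_*\nabla^2f(u_r)[h,h]\,dr.
\end{align*}
The resulting factors are at most $\frac34+\frac12\log(|\bar u|/\delta)$ and at least $\frac18$, respectively.
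\end{proof}

For $z,z'\ge0$ put $\bar z=(z+z')/2$, $h=z'-z$, $\kappa=\bar z^q+\delta$, and
\begin{equation}\label{eq:JQ}
\begin{aligned}
J(z,z')&\triangleq\psi(z)+\psi(z')-2\psi(\bar z),\\
Q(z,z')&\triangleq\sum\nolimits_x\partial_x\Psi(\kappa)\,h_x^2/(\bar z_x+\delta).
\end{aligned}
\end{equation}

\begin{lemma}[Curvature of the Mirror Map]\label{lem:mirror}
We have $\bar z+\delta\le e\kappa$ and $Q(z,z')\le4eL\,J(z,z')$.
\end{lemma}

\begin{proof}
Note that $\delta^{q-1}=1/e$. The first claim follows by considering $\bar z_x\le\delta$ and $\bar z_x>\delta$. Convexity of $\Psi$ gives $J\ge\ip{\nabla\Psi(\kappa)}{z^q+z'^q-2\bar z^q}$. Since $t^{q-2}$ is convex and decreasing, whenever $\bar z_x>0$,
\[
z_x^q+z_x'^q-2\bar z_x^q\ge\frac{q-1}4\bar z_x^{q-2}h_x^2\ge\frac{h_x^2}{4eL(\bar z_x+\delta)}.
\]
If $\bar z_x=0$, then $h_x=0$.
\end{proof}

\section{Acceleration and Global Convergence}\label{sec:upper}

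\subsection{The subroutine}
\begin{definition}[Admissibility]
A convex $C^1$ function $\Theta\ge0$ on the closed orthant is \emph{admissible} if $\nabla\Theta\ge\one$ and, on $k>0$, it is $C^2$ with
\begin{equation}\label{eq:adm}
\nabla^2\Theta(k)[h,h]\le(1/\tau-1)\sum\nolimits_x\partial_x\Theta(k)h_x^2/k_x.
\end{equation}
\end{definition}

Every $\Theta$ in Section~\ref{sec:alg} is admissible. Indeed, \eqref{eq:adm} holds for $\Phi$ by Lemma~\ref{lem:two}(a), for $|k|^2/2$ by Cauchy--Schwarz, for the last term of \eqref{eq:Psiv} by Lemma~\ref{lem:mono}(b), and trivially for nondecreasing linear terms. It survives sums, the shift by $\delta$, and the dropping of coordinates after that shift.

\begin{lemma}[Linear Rate of the Subroutine]\label{lem:inner}
Let $\Theta$ be admissible, $b>0$, and $\nabla\Theta(k^j)\le\hat P^j\le e^{\eta'}\nabla\Theta(k^j)$. Let $k^\star$ minimize $U$, and put $\pi^\star=b(k^\star)^s$ and $V_0=\Theta(\delta\one)+|\pi^\star|\log(1+|k^\star|/\delta)$. Then
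\[
U(k^j)-U(k^\star)\le\big(1-\tau(1-s)\big)^jV_0+\frac{\eta'|\pi^\star|}{1-s}.
\]
If $s=0$, then also $\tau\KL(b\|k\nabla\Theta(k))\le U(k)-U(k^\star)$ for every $k>0$.
\end{lemma}

\begin{proof}
The function $U$ is coercive and has slope $-\infty$ at the boundary. So $k^\star>0$ exists, and $P^\star\triangleq\nabla\Theta(k^\star)=b(k^\star)^{s-1}$. For $k>0$ let $P=\nabla\Theta(k)$, $\pi=bk^s$, and
\[
R(k)=\ip{\pi^\star}{\log(k^\star/k)},\qquad E(k)=\Theta(k)-\Theta(k^\star).
\]
Put $V=R+E$. From $1-e^{-t}\le t$ we get $U(k)-U(k^\star)\le V(k)$. From $U(k)\ge U(k^\star)$ we get $|\pi|-|\pi^\star|\le sE(k)$.

Let $k'=k(\pi/(kP))^\tau$ be the exact update. Differentiating twice shows that \eqref{eq:adm} says that $\zeta\mapsto\Theta(\zeta^\tau)$ is concave. Its tangent plane at $\zeta=k^{1/\tau}$ gives
\begin{equation}\label{eq:E}
E(k')\le E(k)+\tau\big(|\pi|-\ip kP\big).
\end{equation}
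Next, $\log(k'/k)=\tau(1-s)\log(k^\star/k)-\tau\log(P/P^\star)$. With $\log t\le t-1$ this gives
\[
R(k')\le\big(1-\tau(1-s)\big)R(k)+\tau\big(\ip{k^\star}P-|\pi^\star|\big).
\]
Add the two bounds, and use $\ip{k^\star-k}P\le-E(k)$ and $|\pi|-|\pi^\star|\le sE(k)$. The result is $V(k')\le(1-\tau(1-s))V(k)$.

The computed update lies between $e^{-\tau\eta'}k'$ and $k'$, so its value of $V$ is at most $V(k')+\tau\eta'|\pi^\star|$. Iterating from $V(k^0)\le V_0$ proves the first claim. For $s=0$, \eqref{eq:E} gives $U(k')\le U(k)-\tau\KL(b\|kP)$, which proves the second.
\end{proof}

\subsection{The outer loop and the envelope}
\begin{lemma}[Inexact Acceleration]\label{lem:outer}
Suppose that for each $t$ the point $z^t$ solves \eqref{eq:mirrorstep} within $\xi$ in value, and that there is an affine function $\ell_t\le F$ on $\R^n_+$, with slope $\gamma^t$, such that
\begin{equation}\label{eq:step}
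F(w^t)\le\ell_t(w^t)+\Lambda\lambda_t^2J(z^{t-1},z^t)+\xi .
\end{equation}
Then $F(w^T)\le F(z)+4\Lambda\psi(z)/T^2+3T\xi$ for all $z\ge0$.
\end{lemma}

\begin{proof}
Let $\phi_t=2\Lambda\psi+\sum_{i\le t}i\ell_i$, with minimum $\phi_t^\star$ on $\R^n_+$. Note that $z^0$ minimizes $\phi_0$ and $\phi_0^\star\ge0$. Write $J_t=J(z^{t-1},z^t)$. Evaluating $\phi_{t-1}$ at the midpoint gives $\phi_{t-1}(z^t)+\phi_{t-1}(z^{t-1})\ge2\phi^\star_{t-1}+2\Lambda J_t$. Hence
\[
\phi_t^\star\ge\phi_t(z^t)-\xi\ge\phi_{t-1}^\star+t\ell_t(z^t)+2\Lambda J_t-2\xi.
\]
Let $\sigma_t=t(t+1)/2$, so that $\sigma_t\lambda_t=t$ and $\sigma_t\lambda_t^2\le2$. By \eqref{eq:step} and $\ell_t\le F$,
\[
\sigma_tF(w^t)\le\sigma_{t-1}F(w^{t-1})+t\ell_t(z^t)+2\Lambda J_t+\sigma_t\xi .
\]
Summing gives $\sigma_TF(w^T)\le\phi_T^\star+3T\sigma_T\xi$. Finally, $\phi^\star_T\le2\Lambda\psi(z)+\sigma_TF(z)$.
\end{proof}

\begin{lemma}[Envelope]\label{lem:env}
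Let $\beta\ge2$. The function $\tilde f$ is convex and $C^2$, and $\tilde f\le(1-\alpha)f$. The minimizer $k$ in \eqref{eq:env} is characterized by $k(1+g(k))=2u$, and $\nabla\tilde f(u)=2\log\frac{1+g(k)}2$. Moreover $\|\nabla\tilde f(u)\|_\infty\le2\log(e^2n(1+2|u|))$, and for all $u,\kappa>0$,
\begin{equation}\label{eq:envhess}
\nabla^2\tilde f(u)[h,h]\le8\beta\sum\nolimits_x(1+g_x(\kappa))h_x^2/\kappa_x .
\end{equation}
\end{lemma}

\begin{proof}
The objective in \eqref{eq:env} is jointly convex and smooth, with a positive definite Hessian in $k$. Stationarity and the implicit function theorem give the regularity and both formulas. The choice $k=u$ gives $\tilde f\le(1-\alpha)f$. The gradient bound follows from \eqref{eq:holder} and $\|M(k)\|_\beta^\beta=\ip k{g(k)}\le2|u|$.

Let $h'=hk/u=2h/(1+g(k))$. Then $\KL(u+th\|k+th')$ is affine in $t$. So $\tilde f(u+th)$ is at most $\Phi(k+th')$ plus an affine function of $t$, with equality at $t=0$. Hence $\nabla^2\tilde f(u)[h,h]\le G(k)[h',h']$. Apply Lemma~\ref{lem:two}(b) with $v=\kappa$, and note that $g_x(k)+g_x(\kappa)\le(1+g_x(k))^2(1+g_x(\kappa))$.
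\end{proof}

The right side of \eqref{eq:envhess} does not involve $u$. This is the purpose of the envelope.

\subsection{The global rate}
\begin{theorem}[Global Accelerated Rate]\label{thm:upper}
There is a universal constant $K$ such that the following holds for every c-q channel, every $\alpha\in(0,1)$ and every $\eps\in(0,1/2]$. Given an $\eta$-oracle with $0\le\eta\le(1-\alpha)(\alpha\eps/L)^K$, a deterministic algorithm finds $p\in\Delta$ with $C_\alpha-I_\alpha(p)\le\eps$ using
\begin{equation}\label{eq:count}
O\big(\alpha^{-3/2}(L^3\eps^{-1/2}+L^6)\big)
\end{equation}
queries, and $O(n)$ further operations per query. For $\alpha\le1/2$, $O(\alpha^{-1}(L^2\eps^{-1}+L^3))$ queries also suffice.
\end{theorem}

\begin{proof}
Steps (i)--(iv) use Assumption~\ref{as:scale}. We also assume $T\le1/\delta$. No constant below depends on $\delta_0$, so this holds for our horizons once $\delta_0$ is small enough.

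Call a quantity \emph{moderate} if it is at most $(\beta LT/\eps)^{O(1)}$. Its logarithm is then at most $O(L)$. Call a quantity \emph{negligible} if increasing $K$ makes it smaller than the reciprocal of any prescribed moderate number. Since $T\le(L/(\alpha\eps))^{O(1)}$, the ratio $\eta/(1-\alpha)$ is negligible. Put $\xi=\eps/(10^4T)$. In step $t$, the symbols $\bar z,h,\kappa,J,Q$ refer to the pair $(z^{t-1},z^t)$ as in \eqref{eq:JQ}.

\textbf{(i) Mirror steps.}
In (ii) and (iii) we check three facts: $\gamma^t\ge-3L$; $\Psi(u^+)$ is moderate; and $O(1)$ queries give $\nabla\Psi$ with negligible relative error $\eta'$.

Given these, $\|b\|_\infty$ is moderate, and so is $\psi(0)\le\Psi(2\delta\one)\le\Psi(u^+)$. For $k=z^q$ we have $\psi(z)\ge|k|^2/2$ and $|z|\le n^{1-s}|k|^s\le e(1+|k|)$. Therefore $|k|$, $|z|$ and $\psi(z)$ are moderate whenever $\psi(z)-\ip{b/s}z\le\psi(0)+1$.

This applies to the exact minimizer, so $V_0$ and $|\pi^\star|$ in Lemma~\ref{lem:inner} are moderate. That lemma shows that $z^t$ solves \eqref{eq:mirrorstep} within $\xi$. As $1-s=1/(L+1)$, this takes $O(L^2/\tau)$ queries. The same bounds now apply to $z^t$, so $\psi(z^t)$, $|z^t|$, $|y^t|$ and $|w^t|$ are all moderate. We also note that $\psi(z)\le\Psi(u^+)$ for $z\le u^\star$, because $u^\star\le\one$.

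\textbf{(ii) Orders $\alpha\le1/2$.}
Here $\gamma^t\ge-2$, $\Psi_0(u^+)=O(1)$ and $\eta'=2\eta$. Let $Y=y^t+\delta$ and $Y'=w^t+\delta$, so that $Y'-Y=\lambda_th$.

The computed point $k=\hat k(Y)$ is the exact minimizer in \eqref{eq:env} at $Z\triangleq k(1+g(k))/2$. The exact minimizer at $Y$ is at most $2Y$ and has $\pi^\star=2Y$. So the two parts of Lemma~\ref{lem:inner} show that $\KL(Y\|Z)$ is negligible. Since $\KL(Y\|Z)\ge\|\sqrt Y-\sqrt Z\|_2^2$ and $|Y|$ is moderate, $\|Y-Z\|_1$ is negligible by Cauchy--Schwarz.

Let $\ell$ be the tangent plane of $\tilde f$ at $Z$. Then $\nabla\ell-4\eta\le\gamma^t\le\nabla\ell$, so $\ell_t(z)\triangleq\ell(\delta\one)+\ip{\gamma^t}z$ lies below $F$. Let $Z'_x$ be the point nearest to $Y'_x$ among those within distance $\lambda_t|h_x|$ of $Z_x$. Then $Z'>0$ and $\|Y'-Z'\|_1\le\|Y-Z\|_1$. By the gradient bound in Lemma~\ref{lem:env},
\[
F(w^t)-\ell_t(w^t)\le D_{\tilde f}(Z',Z)+O(L)\|Y-Z\|_1+4\eta|w^t|.
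\]
The last two terms are negligible. By \eqref{eq:envhess} and Lemma~\ref{lem:mirror},
\begin{align*}
D_{\tilde f}(Z',Z)&\le4\beta\lambda_t^2\sum\nolimits_x(1+g_x(\kappa))h_x^2/\kappa_x\\
&\le4e\beta\lambda_t^2Q\le16e^2\beta L\lambda_t^2J .
\end{align*}
This proves \eqref{eq:step}.

Now let $k=\hat k(w^T+\delta)$. By Lemma~\ref{lem:inner} and $\KL\ge0$, we have $(1-\alpha)f(k)\le F(w^T)+\xi$. Lemma~\ref{lem:outer} with $z=u^\star$ and Lemma~\ref{lem:f}(c) give
\[
f(k)-f^\star\le\eps/1000+O(\beta L/T^2)+8T\xi\le\eps/10 .
\]
Lemma~\ref{lem:f}(a) finishes this case, with $O(\beta^{3/2}L^{5/2}\eps^{-1/2})$ queries.

\textbf{(iii) Orders $\alpha>1/2$.}
We show by induction that run $j$ starts with $v\ge\delta\one$ and $f(v)-f^\star\le\eps_j$. For $j=0$ this follows from Lemma~\ref{lem:f}(c). Given it for $j$, Lemma~\ref{lem:f}(b) yields $|v|\le5$, and hence $\Phi(v)\le6$.

We first check the three facts in (i). From $M(u)\succeq\delta A_x$ and operator monotonicity, $g_x(u)\ge\delta^{\beta-1}$ for $u\ge\delta\one$. So $\gamma^t\ge-\beta L-2\eta/(1-\alpha)\ge-3L$. Next,
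\[
\nabla\Psi(k)=g(k)+1+|k|+g(v)+T\,\frac{g(v+k/T)-g(v)}{1-\alpha}
\]
dominates each of $g(k)$, $g(v)$ and $g(v+k/T)$. So three queries give $\eta'=O(\eta T/(1-\alpha))$. Lastly, let $\theta=1/T$. By convexity,
\[
D_f(v+\theta u^+,v)\le D_f\big(\tfrac{v}{1-\theta},v\big)+\theta D_f(u^+,v).
\]
The first term is $O(\theta^2)$, since for $a\ge1$
\[
D_f(av,v)=\Phi(v)\tfrac{a^\beta-1-\beta(a-1)}{1-\alpha}\le2\Phi(v)(a-1)^2 .
\]
Both parts of Lemma~\ref{lem:mono}(c) give $D_f(u^+,v)\le O(L)(f(u^+)+f(v)-2f^\star)=O(L\eps_j)$. Also $\ip{g(v)}{u^+}=O(1)$ by H\"older's inequality. Therefore
\begin{equation}\label{eq:range}
\Psi(u^+)=O(1+TL\eps_j).
\end{equation}

To verify \eqref{eq:step}, let $Y=v/2+\delta+y^t$ and $Y'=Y+\lambda_th$. Let $\ell$ be the tangent plane of $f$ at $Y$, and put $\ell_t(z)\triangleq\ell(v/2+\delta)+\ip{\gamma^t}z\le F(z)$. Then
\[
F(w^t)-\ell_t(w^t)\le D_f(Y',Y)+\tfrac{2\eta}{1-\alpha}\ip{g(Y)}{w^t}.
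\]
The norms $\|M(z^i)\|_\beta$ are moderate, because $z\le e(z^q+\delta)$ and $\Phi(z^q+\delta)\le\psi(z)$. So the last term is negligible by H\"older's inequality.

Since $\lambda_t\ge1/T$, the midpoint $\bar Y$ of $Y$ and $Y'$ is at least $\frac12(v+u)$, where $u=(\bar z+\delta)/(eT)\le\kappa/T$. By Lemma~\ref{lem:mono}(a),(b) and the monotonicity of $g$,
\[
\nabla^2f(\bar Y)[h,h]\le2eT\sum_x\frac{g_x(v+\kappa/T)-g_x(v)}{(1-\alpha)(\bar z_x+\delta)}h_x^2\le2eQ.
\]
Lemmas~\ref{lem:mono}(c) and~\ref{lem:mirror} now give $D_f(Y',Y)\le O(L^2)\lambda_t^2J$. This proves \eqref{eq:step} for a suitable $K_1$.

Apply Lemma~\ref{lem:outer} with $z=u^\star/2$. We have $F(z)=f(\frac{v+u^+}2)\le f^\star+\eps_j/2+\eps/2000$. By \eqref{eq:range} and $\eps<10\eps_j$, the next reference point has gap at most
\[
\eps_j/2+\eps_j/100+O\big(L^2/T^2+L^3\eps_j/T\big)\le\eps_{j+1}
\]
when $K_2$ is large. This completes the induction, and Lemma~\ref{lem:f}(a) applies to the final $v$. The horizons sum to $O(L^4+L\eps^{-1/2})$, so there are $O(L^6+L^3\eps^{-1/2})$ queries. For $\eps=1/2$ there are only $O(1)$ runs and $O(L^5)$ queries.

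\textbf{(iv) The unaccelerated bound.}
Let $\alpha\le1/2$. Run \eqref{eq:inner} alone, with $\Theta=\Phi+|\cdot|$, $b=2\cdot\one$ and $1-s=\eps/(K_2L)$. Up to a constant, $U$ equals
\[
\tilde U(k)=(1-\alpha)f(k)+2\big(|k|-|k^s|/s\big).
\]
We have $\tilde U(0)=0$ and $|k|^s\le|k^s|\le n^{1-s}|k|^s$. If $\tilde U(k)\le1$, then Lemma~\ref{lem:f}(b) gives $|k|^\beta\le O(\beta)(1+|k|)$, so $|k|=O(1)$. For such $k$, and for $u^\star$, the last term of $\tilde U$ is $O(\eps/K_2)$ in absolute value. By Lemma~\ref{lem:inner}, $O(\beta L^2/\eps)$ steps give $f(k)\le f^\star+\eps/10$.

\textbf{(v) Finding the scale.}
Run the relevant method with accuracy $1/2$ for each $c\in\{0,1,\dots,\lceil\log n\rceil\}$. Every run is well defined and has a predetermined length, and at least one satisfies Assumption~\ref{as:scale}. Estimate $I_\alpha$ at each output within $1/4$. The largest estimate, plus $1$, lies in $[C_\alpha,C_\alpha+2]$. This costs $O(\beta^{3/2}L^6)$ queries with (ii) or (iii), and $O(\beta L^3)$ with (iv).
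\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
The hard channel contains a chain of $m$ links that must be discovered in order. Each link is concealed by about $\beta/10$ further outputs, whose contributions to the gradient have widely separated sizes. A query exposes only the largest of those not yet known. Symbols introduced in this section are local to it.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\alpha\in(0,1)$ and $\eta\in(0,1]$, let $m\ge2$ be an integer, and put $B=10^4m^2\beta/(\eta(1-\alpha))$. Consider a randomized algorithm that makes at most $(m-1)\beta/11$ queries and outputs $p\in\Delta$. There are a classical channel with $n\le2B^{50/(1-\alpha)}$ and $d\le3n$, and an $\eta$-oracle for it, such that with probability at least $0.9$,
\[
C_\alpha-I_\alpha(p)\ge\frac1{400}\min\Big\{\frac{\beta}{m^2},\frac5m\Big\}.
\]
\end{theorem}

\begin{proof}
\textbf{(i) The channel.}
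Let $r=\lfloor(\beta-1)/10\rfloor$, so that $\beta/11\le r+1\le\beta$. Let $n$ be the least multiple of $m$ that is at least $B^{50/(1-\alpha)}$, so that $n^{\beta-1}\ge B^{50\beta}$. Split $\cX$ into equal groups $\cX_1,\dots,\cX_m$, and set $\cX_0=\cX_m$.

Independently mark each letter with probability $B^{-8}$, and give each marked letter an independent uniform label in $\{1,\dots,r+1\}$. Let $\cM_j$ be the set of marked letters in $\cX_j$, and $\cD_{j,l}\subseteq\cM_j$ the set of those with label $l$. Put $t_0=|p|/4$ and $t_j=\frac m4p(\cM_j)$. For $1\le j\le m$, $1\le l\le r$ and $x\in\cX$, define linear forms in $p$:
\begin{align*}
\text{links:}\quad&a_j^\pm=\tfrac{|p|}2+\tfrac m4p(\cX_{j-1}\cup\cX_j)\pm(t_{j-1}-t_j),\\
\text{decoys:}\quad&a_{j,l}=B^{-2}|p|+B^{5-l/r}p(\cD_{j,l}),\\
\text{guards:}\quad&a'_x=|p|/n+B^{30}p_x .
\end{align*}
If $r=0$, the decoys and guards are omitted. Let
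\[
E(p)=\frac1{2m}\sum_{j,\pm}(a_j^\pm)^\beta+\sum_{j,l}a_{j,l}^\beta+\sum_x(a'_x)^\beta+\sum_xc_xp_x^\beta ,
\]
and write $g=\nabla E/\beta$. A form $a$ contributes to $g_x$ its weight in $E$, times its coefficient of $p_x$, times $a(p)^{\beta-1}$.

The coefficients of the links lie in $[1/4,m]$, and on $\Delta$ the links have average value $1$. So on $\Delta$ they contribute between $1/(8m)$ and $m^\beta$ to each $g_x$. Links and decoys together contribute at most $m^\beta+mr(2B^5)^\beta\le B^{6\beta}$ to $E$ and to each $g_x$.

Let $c_x$ be $B^{7\beta}$ minus their contribution to $E$ at the vertex $x$ of $\Delta$. Then $E$ has the same value $E_0$ at every vertex. Absorbing the weights, write $E(p)=\sum_y(\sum_xe_{yx}p_x)^\beta$ with $e_{yx}\ge0$. Then $W_x(y)=e_{yx}^\beta/E_0$ is a channel with at most $3n$ outputs, and $S=E/E_0$.

\textbf{(ii) Idealized answers.}
Fix the random seed of the algorithm. List the pairs $(j,l)$, $1\le j\le m$, $0\le l\le r$, in lexicographic order, and assign them to successive queries. After query $(j,l)$ is made, reveal $\cM_j$ if $l=0$, and $\cD_{j,l}$ otherwise. Answer with $\beta\hat g/E_0$, where $\hat g$ is computed like $g$ after three changes to $E$:
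\begin{itemize}
\item the decoys later than $(j,l)$ are deleted;
\item the $\pm$ term is deleted from each link with index above $j$;
\item each $c_x$ is replaced by $B^{7\beta}$.
\end{itemize}
This answer depends only on the query and the revealed sets. So each query $p$ is a function of the sets revealed before it. Conditionally on them, each of the following fails with probability at most $1/B$.
\begin{enumerate}
\item[(A)] $p(\cM_{j'})\le B^{-7}$ for every $\cM_{j'}$ not revealed before the query.
\item[(B)] If $l\ge1$ and $\|p\|_\infty\le B^{-16}$, then $|p(\cD_{j,l'})-p(\cD_{j,l})|\le B^{-7}$ for all $l<l'\le r+1$.
\end{enumerate}
For (A), apply Markov's inequality to the total mass of these sets. For (B), the unrevealed labels in $\cM_j$ are independent and uniform on $\{l,\dots,r+1\}$. So each difference has mean zero and variance at most $B^{-16}$, and Chebyshev's inequality applies.

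\textbf{(iii) The answers are accurate.}
Under (A) and (B) we show that $|\hat g_x-g_x|\le4g_x/B$, which is within the tolerance of an $\eta$-oracle. Replacing $c_x$ causes an error of at most $2g_x/B$.

Suppose first that $r\ge1$ and $\|p\|_\infty>B^{-16}$. Then $\beta\ge11$ and $n\le B^{56}$. Some guard contributes at least $B^{14(\beta-1)-56}\ge B^{6\beta+1}$ to every $g_x$. So the other two changes cause an error of at most $g_x/B$. From now on we exclude this case.

\emph{Deleted decoys.} These exist only if $\beta\ge11$. A decoy with value at most $1/B$ contributes at most $2B^{-5}\le4B^{-3}g_x$. By (A), every other deleted decoy is some $a_{j,l'}$ with $l'>l\ge1$. For it, (B) gives
\[
a_{j,l'}\le2B^{-2}+B^{-1/r}a_{j,l}\le\tfrac2Ba_{j,l'}+B^{-1/r}a_{j,l}.
\]
As $\beta-1\ge10r$, we get $a_{j,l'}^{\beta-1}\le2B^{-10}a_{j,l}^{\beta-1}$. Since $g_x\ge B^{-2}a_{j,l}^{\beta-1}$, this decoy also contributes at most $4B^{-3}g_x$. The total error is at most $4mrB^{-3}g_x\le g_x/B$.

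\emph{Modified links.} Suppose $p(\cM_j)\le B^{-2}$. By (A), every deleted $\pm$ term is at most $m/(4B^2)$ in size, while the rest of its link is at least $1/2$. So the $(\beta-1)$th powers change by factors within $e^{\pm\beta m/B^2}$. The coefficients of $a_{j'}^+$ and $a_{j'}^-$ are nonnegative and their sum is unchanged. The error is therefore at most $g_x/B$.

Suppose instead that $p(\cM_j)>B^{-2}$. Then $l\ge1$ by (A). Some label class in $\cM_j$ has mass above $B^{-2}/\beta$, so by (B) there is $l'\le l$ with $p(\cD_{j,l'})\ge B^{-2}/(2\beta)$. Thus $a_{j,l'}\ge B^2/(2\beta)\ge Bm$, and $g_x\ge B^{-2}(Bm)^{\beta-1}\ge Bm^\beta$. The links contribute at most $m^\beta$ to either $g_x$ or $\hat g_x$, so again the error is at most $g_x/B$.

\textbf{(iv) The optimum.}
By Chebyshev's inequality, with probability at least $1-1/B$ every $\cD_{j,r+1}$ has at least half its expected size. Spread mass $1/m$ uniformly over each of these sets. All entries of this distribution are at most $B^9/n$, and all links equal $1$. The other three sums in $E$ are at most
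\[
mrB^{-2\beta},\qquad n(2B^{39}/n)^\beta,\qquad B^{7\beta}(B^9/n)^{\beta-1}.
\]
Each is at most $1/B$. Hence $\min_\Delta E\le1+3/B$.

\textbf{(v) The output.}
There are at most $(m-1)(r+1)$ queries, so $\cM_m$ is never revealed. With probability at least $1-1/B$ the output has $p(\cM_m)\le B^{-7}$, and then $(t_0-t_m)/m\ge\theta\triangleq1/(5m)$. The average of $a_j^\pm$ over $j$ is $1\pm(t_0-t_m)/m$. By Jensen's inequality,
\[
E(p)\ge\varphi(\theta)\triangleq\tfrac12\big((1+\theta)^\beta+(1-\theta)^\beta\big).
\]
We have $\varphi''\ge\beta(\beta-1)/2$ on $[0,1)$. So if $\beta\theta\le2$, then $\log\varphi(\theta)\ge\beta(\beta-1)\theta^2/8$. If $\beta\theta>2$, then $\log\varphi(\theta)\ge0.9\beta\theta-\log2\ge\beta\theta/2$. In both cases
\begin{align*}
C_\alpha-I_\alpha(p)&=\frac{\log E(p)-\log\min_\Delta E}{\beta-1}\\
&\ge\frac{\min\{\beta\theta^2,\theta\}}8-\frac3{B(\beta-1)}\ge\frac{\min\{\beta\theta^2,\theta\}}{16},
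\end{align*}
which is the claimed gap.

All the events used hold together with probability at least $1-(2m\beta+2)/B\ge0.9$, over the channel and the seed. By averaging, this is true for some fixed channel. For that channel, let the oracle give the idealized answer when it is within tolerance, and the exact gradient otherwise. This is an $\eta$-oracle, and on these events it reproduces the idealized run.
\end{proof}

\begin{corollary}[Query complexity]
Let $\alpha\in(0,1)$, $\eps\le1/2000$ and $\eta=((1-\alpha)\alpha\eps)^{K'}$, where $K'$ is a large universal constant. There is $n\le\eta^{-O(1)/(1-\alpha)}$ for which the worst-case number of $\eta$-oracle queries needed to find an $\eps$-optimal distribution for a channel with $n$ inputs lies between $\Omega(1)$ and $O(L^6)$ times \eqref{eq:main}.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:lower}, take the largest $m$ whose gap exceeds $\eps$. Then $m\ge2$ and $m=\Theta(\min\{\sqrt{\beta/\eps},1/\eps\})$, so $m\beta$ is of the order of \eqref{eq:main}. For the resulting $n$ we have $L=O(\log(1/\eta)/(1-\alpha))$. Hence $\eta$ satisfies the hypothesis of Theorem~\ref{thm:upper} when $K'$ is large. For $\alpha\le1/2$ use the better of its two bounds. For $\alpha>1/2$, \eqref{eq:main} is $\Theta(\eps^{-1/2})$ and \eqref{eq:count} suffices.
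\end{proof}

\begin{remark}[Scope]
For $\alpha$ bounded away from $1$, the hard channels have size polynomial in $1/(\alpha\eps)$, and the oracle supplies $O(\log(1/(\alpha\eps)))$ significant bits per entry. Theorem~\ref{thm:upper} includes exact gradients, but Theorem~\ref{thm:lower} needs $\eta>0$. It concerns the task of producing a distribution, and it does not constrain methods that read the states $W_x$ directly.
\end{remark}

\section{Conclusion}
A mirror map built from the channel gives an $\tilde O(1/T^2)$ rate for the Petz--R\'enyi capacity of every order in $(0,1)$, with no spectral or nondegeneracy condition. With finite-precision gradients, the resulting query count is optimal in both $\alpha$ and $\eps$ up to logarithms, and it changes form at $\eps\approx\alpha$. We have not optimized the logarithmic factors or tested the method numerically. At modest accuracy the bound of \cite{CL} is smaller than \eqref{eq:count}. The correct power of $\log n$, and the complexity with exact gradients, remain open.

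\end{document}
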